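# Optimal convergence orders for inexact two-sided eigenvalue iterations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two-sided Rayleigh quotient iteration converges quadratically when its forward and adjoint systems are solved to a small fixed tolerance. We ask how much any method can gain from such solves. For a simple eigenvalue of a complex $n\times n$ pencil $A-\lambda M$ with $M$ nonsingular, the best order per solve that a fixed tolerance can guarantee is the golden ratio. It is attained by updating the shift between the forward and the adjoint solve. The best order is $\sqrt2$ if the two solves share their shift, and $1$ if there are no adjoint solves. We also determine the three orders for tolerances proportional to a power of the eigenvalue residual.

Orders refer to the limit of small initial errors. The lower bounds cover all adaptive randomized methods that use at most $n/8-2$ solves and matrix-vector products. They hold with high probability for a small Gaussian perturbation of any given pencil of this kind. On the same problems, no tuning of a preconditioner built from the unperturbed pencil prevents the inner work of two-sided Rayleigh quotient iteration from growing geometrically until it is of order $n$.

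## 1 Motivation

We consider a simple eigenvalue $\lambda$ and its right and left eigenvectors,

$$Ax=\lambda Mx,\qquad A^Hy=\overline\lambda M^Hy, \tag{1}$$

where $A,M\in\mathbb C^{n\times n}$ and $M$ is nonsingular. Methods for large problems often rely on inexact solves. Given a shift $\theta$, a right hand side $f\neq0$ and a tolerance $0\le\xi<1$, a *forward solve* returns some $w$ with

$$\|(A-\theta M)w-f\|\le\xi\|f\|. \tag{2}$$

An *adjoint solve* does the same for $(A-\theta M)^H$.

The two-sided Rayleigh quotient iteration (TRQI) of Ostrowski [12] makes one solve of each kind per shift. With exact solves it converges cubically [13]. Hochstenbach and Sleijpen [9] proved quadratic convergence for a small fixed tolerance. Freitag and Kürschner [6] extended this to pencils, recovered the cubic rate with tolerances proportional to the eigenvalue residuals, and constructed tuned preconditioners for the two solves. For one-sided iterations on non-Hermitian problems, a fixed tolerance is known to give linear convergence [7].

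These results describe particular algorithms. They leave open whether a method that stores all its iterates, or chooses other shifts and right hand sides, could obtain more from the same solves. In particular, *is quadratic convergence the best that a fixed tolerance allows, and are the adjoint solves needed for it?*

We answer both questions. Suppose that the starting vectors have error $\sigma$, and that the eigenvalue error after $K$ solves is of size $\sigma^{E_K}$ as $\sigma\to0$. We call $\lim E_K^{1/K}$ the *order per solve*. For tolerances proportional to the $\alpha$th power of the eigenvalue residual, we find the largest exponent that can be guaranteed for each $K$. The resulting orders are as follows.

| Solves allowed | Fixed tolerance | $0<\alpha<1$ | $\alpha=1$, or exact |
|---|---|---|---|
| forward only | $1$ | $1+\alpha$ | $2$ |
| one forward and one adjoint per shift | $\sqrt2$ | $\sqrt{2+\alpha}$ | $\sqrt3$ |
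| unrestricted | $\frac{1+\sqrt5}2$ | $\frac{1+\sqrt{5+4\alpha}}2$ | $2$ |

Thus the orders in [6, 9] are optimal if the two solves share their shift, but sharing the shift is not optimal. Adjoint solves do not raise the optimal order when solves are exact. With a fixed tolerance, they are necessary for superlinear convergence.

The lower bounds assume that $n\ge8(Q+2)$, where $Q$ counts all solves and matrix-vector products. Some such assumption is needed, since $n$ products reveal $A$. The bounds concern unstructured complex matrices, and guarantees that follow from (2) alone. Particular solvers may do better on particular problems; see [10] for the Hermitian case.

That the orders in the table are attained follows quickly from the one-step estimate in [6, 9]. Our main contribution is the converse. Questions of optimal order are classical for scalar equations [3, 11]. For matrix problems, lower bounds against randomized methods have been proved for matrix-vector products [2, 5, 14], and the value of products with the adjoint is studied in [5, 8]. We know of no earlier lower bound of this kind for inexact shifted solves.

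From [2, 5, 14] we take the idea of following the part of a random matrix that a method has not yet seen. A solve depends nonlinearly on $A$, so this part does not remain Gaussian. However, each solve multiplies its density by $|\det(A-\theta M)|^2$, and we show that such factors cannot concentrate the distribution.

Section 2 gives iterations that attain the orders above. Section 3 bounds the progress of an arbitrary method. Section 4 combines the two and draws a consequence for tuned preconditioners.

**Notation used in this paper.** Norms are Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. The eigenvectors $x,y$ have unit length, and

$$\delta(u)=\sin\angle(u,x),\qquad \epsilon(v)=\sin\angle(v,y),\qquad \rho(u,v)=\frac{v^HAu}{v^HMu}.$$

Positive constants $c,C$ may change between occurrences. Unless stated otherwise, they depend only on the numbers $\beta,\eta$ of Section 2.1. Arithmetic is exact. Each statement about forward solves has an adjoint counterpart, obtained by passing to $A^H,M^H,\overline\theta$, which we use without separate proof.

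## 2 Convergence theory for staggered two-sided RQI

### 2.1 Assumptions and review of a single step

Fix a pencil $(A_0,M)$ with $M$ nonsingular, and a simple eigenvalue $\lambda_0$ with unit eigenvectors $x_0,y_0$. By continuity there are $r,\eta\in(0,1]$ and $\beta\ge1$ such that every matrix in

$$\mathcal U=\{A:\|A-A_0\|\le\eta\}$$

has the following properties. The disc $D=\{\theta:|\theta-\lambda_0|\le2r\}$ contains exactly one eigenvalue $\lambda$ of $(A,M)$. This eigenvalue is simple, and $|\lambda-\lambda_0|\le r$. Moreover,

$$(A-\theta M)^{-1}=\frac{xy^H}{(\lambda-\theta)\,y^HMx}+S(\theta) \tag{3}$$

with $S$ holomorphic on $D$, and

$$\|A\|,\quad\|M\|,\quad\|M^{-1}\|,\quad|\lambda_0|,\quad r^{-1},\quad|y^HMx|^{-1},\quad\max_D\|S\|\ \le\ \beta .$$

The radius $\eta$ may be taken as small as we like.

From (3) we get $S(\theta)Mx=0$ and $S(\theta)(A-\theta M)=I-xy^HM/(y^HMx)$. Hence, for unit vectors $u$ and $\theta\in D$,

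$$\delta(u)\le\beta\|(A-\theta M)u\|,\qquad \|(A-\lambda M)u\|\le C\delta(u). \tag{4}$$

The starting vectors are any unit vectors $u_0,v_0$ with $\sin\angle(u_0,x_0)=\sin\angle(v_0,y_0)=\sigma\in(0,1)$. We consider the problems

$$\mathcal U_\sigma=\{A\in\mathcal U: Au_0=A_0u_0,\ A^Hv_0=A_0^Hv_0\}.$$

For $A\in\mathcal U_\sigma$, applying (4) to both $A$ and $A_0$ gives

$$\delta(u_0)\le\beta\|(A_0-\lambda_0M)u_0\|\le C\sigma,\qquad \sigma\le\beta\|(A-\lambda M)u_0\|\le C\delta(u_0).$$

Therefore

$$c\sigma\le\delta(u_0),\ \epsilon(v_0)\le C\sigma. \tag{5}$$

The first case of the next lemma is essentially [6, Theorems 2 and 3]. The second uses the right hand side of Parlett's alternating iteration [13] and admits any tolerance below one.

**Lemma 1** (One inexact solve)**.** *There are $\sigma_0,\xi_0>0$, depending only on $\beta$, with the following property. Let $A\in\mathcal U$, and let $u,v$ be unit vectors with $\delta=\delta(u)\le\sigma_0$ and $\epsilon=\epsilon(v)\le\sigma_0$. Then $\theta=\rho(u,v)$ lies in $D$, and*

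$$|\theta-\lambda|\le C\delta\epsilon,\qquad\|(A-\theta M)u\|\le C\delta .$$

*Suppose that $w$ satisfies (2).*

1. *If $f=Mu$ and $\xi\le\xi_0$, then $\delta(w)\le C\delta\epsilon(\delta+\xi)$.*
2. *If $f=v$ and $\epsilon\le(1-\xi)/2$, then $\delta(w)\le C\delta\epsilon/(1-\xi)$.*

*Proof.* Split $u$ and $v$ orthogonally along $x$ and $y$. This gives $|v^H(A-\lambda M)u|\le C\delta\epsilon$ and, for small $\sigma_0$, $|v^HMu|\ge1/(2\beta)$. The claims about $\theta$ follow from these bounds and (4).

Put $f'=(A-\theta M)w$. In case 1, for small $\sigma_0$ and $\xi_0$,

$$|y^Hf'|\ge1/(2\beta),\qquad\|S(\theta)f'\|\le\beta^2(\delta+\xi).$$

In case 2, $|y^Hf'|\ge(1-\xi)/2$ and $\|S(\theta)f'\|\le2\beta$. In both cases $y^Hf'\ne0$, so $\theta\ne\lambda$. Now (3) yields

$$\delta(w)\le\beta\,|\lambda-\theta|\,\frac{\|S(\theta)f'\|}{|y^Hf'|}.\qquad\square$$

### 2.2 Convergence with staggered shifts

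Fix $\alpha\in[0,1]$ and $\xi_*\in(0,1)$. We use the tolerances

$$\xi^{\mathrm R}=\xi_*\min\{1,\|(A-\theta M)u\|\}^\alpha,\qquad \xi^{\mathrm L}=\xi_*\min\{1,\|(A-\theta M)^Hv\|\}^\alpha. \tag{6}$$

For $\alpha=0$ both equal $\xi_*$.

> **Algorithm 1: Staggered two-sided RQI**
>
> **Input:** $A$, $M$, unit vectors $u=u_0$, $v=v_0$.
> **Output:** Approximate eigentriple $(\rho(u,v),u,v)$.
>
> For $k=1,\dots,K$:
> 1. Set $\theta=\rho(u,v)$.
> 2. If $k$ is odd, solve $(A-\theta M)w=Mu$ with tolerance $\xi^{\mathrm R}$ and set $u=w/\|w\|$.
> 3. If $k$ is even, solve $(A-\theta M)^Hw=M^Hv$ with tolerance $\xi^{\mathrm L}$ and set $v=w/\|w\|$.

We compare three iterations. The first is Algorithm 1. The second is TRQI, which performs both solves for each shift. The third is the *forward iteration*, which performs only forward solves and keeps $v=v_0$. Each needs one matrix-vector product per solve, to evaluate $\rho$ and (6).

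If $\alpha=0$ and $\xi_*>\xi_0$, we replace the right hand sides $Mu$ and $M^Hv$ by $v$ and $u$ in all three iterations. If a shift equals $\lambda$, the iteration stops.

Lemma 1 leads to exponents $a_{\mathrm R},a_{\mathrm L}$ that start from $1$ and change according to

$$\begin{aligned}a_{\mathrm R}&\leftarrow(1+\alpha)a_{\mathrm R}+a_{\mathrm L}&&\text{(forward solve)},\\ a_{\mathrm L}&\leftarrow a_{\mathrm R}+(1+\alpha)a_{\mathrm L}&&\text{(adjoint solve)}.\end{aligned} \tag{7}$$

When the two solves share a shift, both updates use the old values. Define

$$E_{-1}=1,\qquad E_0=2,\qquad E_K=E_{K-1}+(1+\alpha)E_{K-2},$$

$$E^{\mathrm{pair}}_{2J}=2(2+\alpha)^J,\qquad E_K^{\mathrm{fwd}}=1+\sum_{j=0}^K(1+\alpha)^j .$$

**Lemma 2** (Growth of the exponents)**.** *After $K$ successive updates (7), in any order, $a_{\mathrm R}+a_{\mathrm L}\le E_K$. Equality holds if the two kinds alternate. After $K$ forward updates the sum is $E_K^{\mathrm{fwd}}$. After $J$ shared updates, $a_{\mathrm R}=a_{\mathrm L}=(2+\alpha)^J$.*

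*Proof.* Let $s_k$ be the sum after $k$ updates, so that $s_0=E_0$ and $s_1=E_1$. By symmetry, suppose that update $k$ changes $(a,b)$ into $(a',b)$, where $a'=(1+\alpha)a+b\ge b$. If the next update is of the other kind, then

$$s_{k+1}-s_k=a'+\alpha b=(1+\alpha)s_{k-1}.$$

If it is of the same kind, the increment is $\alpha a'+b\le a'+\alpha b$. The first two claims follow by induction. The other two are immediate from (7). □

**Theorem 3** (Convergence of the three iterations)**.** *Let $A\in\mathcal U_\sigma$, and let $\sigma$ be sufficiently small. For any solver satisfying (2) with the tolerances (6), the iterates after $K$ completed solves obey*

$$\delta(u)\le(C\sigma)^{a_{\mathrm R}},\qquad\epsilon(v)\le(C\sigma)^{a_{\mathrm L}},\qquad|\rho(u,v)-\lambda|\le(C\sigma)^{a_{\mathrm R}+a_{\mathrm L}}.$$

*The last exponent is $E_K$ for Algorithm 1, $E_K^{\mathrm{pair}}$ for TRQI with $K$ even, and $E_K^{\mathrm{fwd}}$ for the forward iteration. The constant $C$ and the bound on $\sigma$ depend only on $\beta,\alpha,\xi_*$.*

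*Proof.* By Lemma 1 we have $\xi^{\mathrm R}\le C\delta^\alpha$. If $\alpha>0$, this is below $\xi_0$ for small $\delta$. Hence there is $C_1\ge1$ such that, for all sufficiently small errors,

$$|\rho(u,v)-\lambda|\le C_1\delta\epsilon,$$

and a forward solve gives a new error $\delta_+\le C_1\delta^{1+\alpha}\epsilon$. In particular,

$$C_1\delta_+\le(C_1\delta)^{1+\alpha}(C_1\epsilon).$$

By (5), $C_1\delta$ and $C_1\epsilon$ are initially at most $t=C\sigma$. For small $t$, induction gives $C_1\delta\le t^{a_{\mathrm R}}$ and $C_1\epsilon\le t^{a_{\mathrm L}}$ throughout. Now apply Lemma 2. □

For a fixed tolerance, the $E_K$ are the Fibonacci numbers $2,3,5,8,\dots$. After eight solves, the eigenvalue exponents of the forward iteration, TRQI and Algorithm 1 are $10$, $32$ and $89$.

## 3 Lower bounds for arbitrary methods

### 3.1 Methods and test problems

A *method* knows $A_0,M,u_0,v_0$. It may use random numbers and unlimited computation and storage. It learns about $A$ through at most $Q$ *requests*, each of which is a product with $A$, a product with $A^H$, a forward solve or an adjoint solve. A solve either sets a new shift, anywhere in $\mathbb C$, or keeps the shift of the previous solve. A solve with singular $A-\theta M$ is refused.

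All requests, including their tolerances, may depend measurably on earlier answers. Finally the method returns a number $\hat\lambda$ and nonzero vectors $\hat u,\hat v$. Throughout this section,

$$n\ge8(Q+2). \tag{8}$$

The test matrix is

$$A=A_0+s\,(I-v_0v_0^H)\,G\,(I-u_0u_0^H),\qquad s=\frac{\eta}{6\sqrt n}, \tag{9}$$

where $G$ has independent entries with density $\pi^{-1}e^{-|z|^2}$. A real standard Gaussian $n\times n$ matrix has norm greater than $2\sqrt n+t$ with probability at most $e^{-t^2/2}$ [4, Theorem II.13]. Applying this to the real and imaginary parts of $G$ shows that

$$\mathbb P(A\notin\mathcal U_\sigma)\le2e^{-2n}. \tag{10}$$

The test solver answers a forward solve with the vector $w$ defined by

$$(A-\theta M)w=f+\xi\|f\|\,g, \tag{11}$$

where $g$ is a fresh, independent, uniformly distributed unit vector in $\mathbb C^n$. Adjoint solves are answered in the same way. This solver satisfies (2), so any guarantee based on (2) must apply to it.

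We also disclose $g$, which can only help the method. The *record* consists of the method's random numbers and of all requests, answers and vectors $g$ so far.

Let $\mathcal V_{\mathrm R}$ be spanned by $u_0$, the vectors that have been multiplied by $A$, and the answers to forward solves. Define $\mathcal V_{\mathrm L}$ correspondingly, starting from $v_0$. The record determines $A$ on $\mathcal V_{\mathrm R}$ and $A^H$ on $\mathcal V_{\mathrm L}$, and the two dimensions sum to at most $Q+2$. For $A\in\mathcal U$, put

$$\Delta_{\mathrm R}=\operatorname{dist}(x,\mathcal V_{\mathrm R}),\qquad\Delta_{\mathrm L}=\operatorname{dist}(y,\mathcal V_{\mathrm L}).$$

### 3.2 The unknown part of the matrix

Let $\mathcal C$ be the affine space of matrices that agree with the known action of $A$ on $\mathcal V_{\mathrm R}$ and of $A^H$ on $\mathcal V_{\mathrm L}$. Let $W$ and $Z$ be any orthonormal bases of $\mathcal V_{\mathrm R}^\perp$ and $\mathcal V_{\mathrm L}^\perp$ that are determined by the record. The entries of $X=Z^HAW$ are orthonormal coordinates on $\mathcal C$.

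**Lemma 4** (Distribution given the record)**.** *Almost surely, the conditional distribution of $A$ given the record has a density on $\mathcal C$ proportional to*

$$|h(A)|^2\exp\!\big(-\|A-A_0\|_F^2/s^2\big). \tag{12}$$

*Here $h$ is a product of determinants $\det(A-\theta_jM)$ at shifts used so far, and $h$ does not vanish identically on $\mathcal C$.*

*Proof.* Initially this holds with $h=1$. A product is a linear observation. By Fubini's theorem, it restricts the density to the new affine space.

Consider a forward solve. Disclosing $g$ first does not change the distribution of $A$. Put $B=A-\theta M$ and $f'=f+\xi\|f\|g$. If $\det B$ vanishes identically on $\mathcal C$, refusal is certain and nothing is learned. Otherwise $B$ is almost surely nonsingular. If $f'$ lies in the known space $B\mathcal V_{\mathrm R}$, the record already determines the answer.

In the remaining case, $w=B^{-1}f'$ satisfies $W^Hw\ne0$. Let $Y$ be an orthonormal basis of $\mathcal V_{\mathrm L}$, and let $m=n-\dim\mathcal V_{\mathrm L}$. The matrix $Y^HB$ is known and has full row rank. On the set where $\det B\neq0$, the map $X\mapsto w$ therefore takes values in the known $m$-dimensional affine space

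$$\{w:Y^HBw=Y^Hf'\}.$$

Its derivative is

$$\dot X\mapsto-B^{-1}Z\dot XW^Hw,$$

which has rank $m$. The real normal Jacobian is the product of the squares of the $m$ nonzero singular values. By Jacobi's identity for complementary minors, it equals

$$\|W^Hw\|^{2m}\det\!\big(Z^H(BB^H)^{-1}Z\big)=\frac{\|W^Hw\|^{2m}\,\det(Y^HBB^HY)}{|\det B|^2}.$$

The numerator on the right is constant on each fibre of the map. Each fibre is the new affine space $\{A\in\mathcal C:(A-\theta M)w=f'\}$, with the zeros of $\det B$ removed. By the coarea formula, the conditional density on the fibre is proportional to the old density divided by the Jacobian. Thus $h$ is multiplied by $\det B$. An adjoint solve contributes the same factor $|\det B|^2$ to the density. □

The degree of $h$ grows during a run. The next estimate does not depend on that degree. It is the standard pointwise bound in Fock space [16].

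**Lemma 5** (Density bound)**.** *Given the record and all but $m$ specified entries of $X$, the remaining entries have a joint density bounded by $(\pi s^2)^{-m}$.*

*Proof.* By (12), this density has the form

$$\phi(z)=|p(z)|^2e^{-\|z-z_0\|^2/s^2},\qquad z\in\mathbb C^m,$$

for a polynomial $p$. Fix $a\in\mathbb C^m$ and define the entire function

$$F(z)=p(z)\exp\!\big(-(a-z_0)^H(z-a)/s^2\big).$$

The mean of $|F|^2$ over a sphere centred at $a$ is at least $|F(a)|^2$. Hence

$$1=\int\phi=e^{-\|a-z_0\|^2/s^2}\int|F(z)|^2e^{-\|z-a\|^2/s^2}\,dz\ \ge\ (\pi s^2)^m\phi(a).\qquad\square$$

### 3.3 The effect of one request

We first show that a small subspace formed from known data approximates $x$ at most a constant factor better than $\mathcal V_{\mathrm R}$ does.

**Lemma 6** (Eigenvector approximations)**.** *Let $\mathcal N\supseteq\mathcal V_{\mathrm R}$ be a subspace determined by the record, with $\dim\mathcal N\le2Q+3$. Outside an event of probability at most $e^{-n}$, the condition $A\in\mathcal U$ implies*

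$$\operatorname{dist}(x,\mathcal N)\ge c\,\Delta_{\mathrm R}.$$

*Proof.* Let $\mathcal N_1=\mathcal N\cap\mathcal V_{\mathrm R}^\perp$. Let $\Pi$ be the orthogonal projector onto

$$(M\mathcal N+A\mathcal V_{\mathrm R}+\mathcal V_{\mathrm L})^\perp.$$

Both are determined by the record. By (8), $\dim\mathcal N_1\le n/4$, and $\Pi$ has rank $m\ge n/2$.

Fix a unit vector $z\in\mathcal N_1$. For suitable bases $W,Z$, the coordinates of $\Pi Az$ are $m$ entries of $X$. A ball of radius $t$ in $\mathbb C^m$ has volume $\pi^mt^{2m}/m!$. Set $\tau=\eta^2/(20000\beta)$. Since $m!\ge(m/e)^m$ and $ms^2\ge\eta^2/72$, Lemma 5 gives

$$\mathbb P\big(\|\Pi Az\|\le2\tau\mid\text{record}\big)\le\Big(\frac{4e\tau^2}{ms^2}\Big)^m\le\Big(\frac{28\tau}\eta\Big)^n .$$

The unit sphere of $\mathcal N_1$ has a $(\tau/\beta)$-net with at most $(3\beta/\tau)^{n/2}$ points [15, Section 4.2]. The probability that $\|\Pi Az\|\le2\tau$ at some point of this net is at most

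$$(2352\,\beta\tau/\eta^2)^{n/2}\le e^{-n}.$$

Outside this event, $\|A\|\le\beta$ implies $\|\Pi Az\|\ge\tau\|z\|$ for all $z\in\mathcal N_1$.

Write $x=x_1+x_2+x_3$ with $x_1\in\mathcal V_{\mathrm R}$, $x_2\in\mathcal N_1$ and $x_3\perp\mathcal N$. Then

$$0=\Pi(A-\lambda M)x=\Pi Ax_2+\Pi(A-\lambda M)x_3 .$$

Thus $\|x_2\|\le C\|x_3\|$, and so $\Delta_{\mathrm R}\le\|x_2\|+\|x_3\|\le C\|x_3\|$. □

The Rayleigh quotient approximates $\lambda$ to within a multiple of the product of the two vector errors. The next lemma shows that, up to a factor depending on the dimension, no other estimate does better. The underlying inequality resembles the bound on eigenvalue condition numbers under Gaussian perturbations in [1].

**Lemma 7** (Eigenvalue approximations)**.** *Let $\theta\in\mathbb C$ and $d_{\mathrm R},d_{\mathrm L}>0$ be determined by the record. If $0<c\le\eta/(6\beta)$, then the event*

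$$A\in\mathcal U,\qquad\Delta_{\mathrm R}\ge d_{\mathrm R},\qquad\Delta_{\mathrm L}\ge d_{\mathrm L},\qquad|\lambda-\theta|\le cn^{-3}d_{\mathrm R}d_{\mathrm L}$$

*has probability at most $n^{-3}$.*

*Proof.* Condition on the record, and put $t=cn^{-3}d_{\mathrm R}d_{\mathrm L}$. First-order perturbation theory gives, for $A\in\mathcal U$,

$$\sum_{i,j}\Big|\frac{\partial\lambda}{\partial X_{ij}}\Big|^2=\frac{\|Z^Hy\|^2\|W^Hx\|^2}{|y^HMx|^2}\ge\frac{\Delta_{\mathrm L}^2\Delta_{\mathrm R}^2}{\beta^2}. \tag{13}$$

Now vary only one entry $z=X_{ij}$. This is a rank-one change, so $\det(A-\mu M)$ is affine in $z$ for each $\mu$. If two values of $z$ with $A\in\mathcal U$ give the same eigenvalue $\lambda$, then that number is an eigenvalue for all $z$. By uniqueness in $D$, the function $z\mapsto\lambda(z)$ is therefore either injective or constant on the set where $A\in\mathcal U$. In both cases the area formula gives

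$$\int_{\{A\in\mathcal U,\ |\lambda-\theta|\le t\}}|\lambda'(z)|^2\,dz\le\pi t^2 .$$

Apply Lemma 5 with $m=1$, sum over the at most $n^2$ entries, and use (13). We obtain

$$\mathbb E\Big[\Delta_{\mathrm R}^2\Delta_{\mathrm L}^2\,\mathbf 1_{\{A\in\mathcal U,\ |\lambda-\theta|\le t\}}\ \Big|\ \text{record}\Big]\le\frac{\beta^2n^2t^2}{s^2}.$$

The event in the statement thus has probability at most $36\beta^2c^2\eta^{-2}n^{-3}\le n^{-3}$. □

**Lemma 8** (Progress of a solve)**.** *Let $\Delta_{\mathrm R}$ and $\Delta_{\mathrm R}^+$ be the distances before and after a forward solve with shift $\theta$ and tolerance $\xi$. Outside an event of probability at most $2e^{-n}$, the condition $A\in\mathcal U$ implies*

$$\Delta_{\mathrm R}^+\ge c\,\Delta_{\mathrm R}\min\{1,|\lambda-\theta|\}, \tag{14}$$

$$\Delta_{\mathrm R}^+\ge c\,\xi\min\{\Delta_{\mathrm R},|\lambda-\theta|\}. \tag{15}$$

*Proof.* We may assume that the solve is not refused, that $\Delta_{\mathrm R}>0$, and that $\|f\|=1$. Put $B=A-\theta M$, and let $\mathcal V_{\mathrm R}$ denote the space before the solve. Write

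$$x=z+\mu w+q,\qquad z\in\mathcal V_{\mathrm R},\quad\mu\in\mathbb C,\quad\|q\|=\Delta_{\mathrm R}^+ .$$

Multiplication by $B$ gives

$$(\lambda-\theta)Mx=Bz+\mu(f+\xi g)+Bq. \tag{16}$$

The space

$$\mathcal N=\mathcal V_{\mathrm R}+M^{-1}\big(A\mathcal V_{\mathrm R}+\operatorname{span}\{f+\xi g\}\big)$$

is known once $g$ is disclosed, before $w$ is returned. By (16),

$$|\lambda-\theta|\operatorname{dist}(x,\mathcal N)\le\beta\|B\|\Delta_{\mathrm R}^+ .$$

Since $\|B\|\le C(1+|\lambda-\theta|)$, Lemma 6 proves (14).

If $\theta\notin D$, then $|\lambda-\theta|\ge r\ge1/\beta$, and (15) follows from (14). So let $\theta\in D$. Let $\Pi$ project orthogonally onto the complement of $B\mathcal V_{\mathrm R}+\operatorname{span}\{Mx,f\}$. This space is independent of $g$ and has some dimension $j\le n/4$. Given the space, $\|\Pi g\|^2$ has the $\mathrm{Beta}(n-j,j)$ distribution. This is the law of the $(n-j)$th smallest of $n-1$ independent uniform variables on $[0,1]$. Hence

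$$\mathbb P(\|\Pi g\|\le\tfrac14)\le2^n16^{-(n-j)}\le e^{-n}.$$

Outside this event, applying $\Pi$ to (16) gives

$$|\mu|\,\xi\le C\Delta_{\mathrm R}^+. \tag{17}$$

If $\Delta_{\mathrm R}^+\ge\Delta_{\mathrm R}/2$, then (15) is clear. Otherwise, (3) and $\|f+\xi g\|\le2$ yield

$$\frac{\Delta_{\mathrm R}}2\le|\mu|\operatorname{dist}(w,\mathcal V_{\mathrm R})\le2\beta|\mu|\Big(\frac{\Delta_{\mathrm R}}{|\lambda-\theta|}+1\Big).$$

Thus $|\mu|\ge\min\{\Delta_{\mathrm R},|\lambda-\theta|\}/(8\beta)$. Together with (17), this proves (15). □

### 3.4 The progress of a complete run

**Theorem 9** (Lower bound for arbitrary methods)**.** *There is $c\in(0,\frac12]$, depending only on $\beta$ and $\eta$, with the following property. Apply any method satisfying (8) to the matrix (9), with the solver (11). Start from $d_{\mathrm R}=d_{\mathrm L}=c\sigma$, and make the following updates during the run:*

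$$\begin{aligned}
&\text{product with }A:&d_{\mathrm R}&\leftarrow c\,d_{\mathrm R},\\
&\text{product with }A^H:&d_{\mathrm L}&\leftarrow c\,d_{\mathrm L},\\
&\text{new shift}:&\ell&\leftarrow c\,n^{-3}d_{\mathrm R}d_{\mathrm L},\\
&\text{forward solve with tolerance }\xi:&d_{\mathrm R}&\leftarrow c\,(d_{\mathrm R}\ell+\xi\min\{d_{\mathrm R},\ell\}),\\
&\text{adjoint solve with tolerance }\xi:&d_{\mathrm L}&\leftarrow c\,(d_{\mathrm L}\ell+\xi\min\{d_{\mathrm L},\ell\}).
\end{aligned}$$

*With probability at least $1-n^{-2}$, we have $A\in\mathcal U_\sigma$, the inequalities $\Delta_{\mathrm R}\ge d_{\mathrm R}$ and $\Delta_{\mathrm L}\ge d_{\mathrm L}$ hold at every stage, and the output satisfies*

$$\delta(\hat u)\ge c\,d_{\mathrm R},\qquad\epsilon(\hat v)\ge c\,d_{\mathrm L},\qquad|\hat\lambda-\lambda|\ge c\,n^{-3}d_{\mathrm R}d_{\mathrm L}.$$

*Proof.* Take $c\le\frac12$ smaller than half of each lower constant in (5) and Lemmas 6–8. The numbers $d_{\mathrm R},d_{\mathrm L},\ell$ are determined by the record and lie in $(0,1]$.

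Discard the event in (10) and the exceptional events of the following applications:

- Lemma 6, for each vector that is multiplied by $A$ or $A^H$ and for $\hat u$ and $\hat v$. Here $\mathcal N$ is obtained by adjoining that vector to $\mathcal V_{\mathrm R}$ or $\mathcal V_{\mathrm L}$.
- Lemma 7, for each new shift and for $\hat\lambda$.
- Lemma 8, for each solve.

By (8), the discarded events have total probability at most

$$2e^{-2n}+(2Q+2)e^{-n}+(Q+1)n^{-3}\le n^{-2}.$$

On the remaining event we argue by induction. The two distance bounds hold initially by (5). Lemma 6 preserves them under products. When a shift $\theta$ is set, Lemma 7 gives $|\lambda-\theta|\ge\ell$, and this remains true as long as the shift is kept. Averaging (14) and (15) then preserves the distance bounds under a solve. The bounds on the output follow from Lemmas 6 and 7. □

For a solve with a new shift, the update reads

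$$d_{\mathrm R}\leftarrow c^2n^{-3}\,d_{\mathrm R}d_{\mathrm L}\,(d_{\mathrm R}+\xi).$$

Apart from the constant factor, this is the estimate $\delta_+\le C\delta\epsilon(\delta+\xi)$ of Lemma 1 with the inequality reversed. The one-step estimate for inexact TRQI therefore limits every method.

## 4 Optimal orders and the inner iteration

### 4.1 Optimal orders

Fix $\xi_*\in(0,1)$. For $0\le\alpha<1$, a method is of *class $\alpha$* if each of its forward tolerances satisfies

$$\xi\ge\xi_*\min\{1,\|(A-\mu M)u\|\}^\alpha \tag{18}$$

for some $\mu\in D$ and some unit vector $u$ in the current space $\mathcal V_{\mathrm R}$, and if its adjoint tolerances satisfy the corresponding condition. Class $0$ simply means $\xi\ge\xi_*$. Class $1$ has no restriction and includes exact solves. For small $\sigma$, the iterations of Section 2.2 are of class $\alpha$.

**Theorem 10** (Optimal orders)**.** *Let $0\le\alpha\le1$ and $n\ge8(Q+2)$. Apply a method of class $\alpha$ with at most $Q$ requests to the matrix (9), with the solver (11). With probability at least $1-n^{-2}$, we have $A\in\mathcal U_\sigma$ and*

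$$|\hat\lambda-\lambda|\ge c'\sigma^E,\qquad\delta(\hat u)\,\epsilon(\hat v)\ge c'\sigma^E .$$

*Here $c'>0$ depends only on $\beta,\eta,\alpha,\xi_*,n$, and the exponent is as follows.*

1. *$E=E_K$ if the method makes at most $K$ solves.*
2. *$E=E_K^{\mathrm{fwd}}$ if it makes at most $K$ solves, all of them forward solves. Products with $A^H$ are still allowed.*
3. *$E=E_{2J}^{\mathrm{pair}}$ if it sets at most $J$ shifts, with at most one solve of each kind per shift. For $\alpha=0$, this holds for any number of solves per shift.*

*The three exponents are attained as $\sigma\to0$, for every solver satisfying (2), by Algorithm 1, the forward iteration and TRQI, respectively, as specified in Section 2.2.*

*Proof.* Work on the event of Theorem 9. We track exponents such that

$$d_{\mathrm R}\ge c'\sigma^{a_{\mathrm R}},\qquad d_{\mathrm L}\ge c'\sigma^{a_{\mathrm L}},\qquad\ell\ge c'\sigma^{a_{\mathrm S}}.$$

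The constant $c'$ is decreased at each of the at most $Q\le n$ requests, independently of $\sigma$ and of the method. Initially $a_{\mathrm R}=a_{\mathrm L}=1$. Products leave the exponents unchanged, and a new shift gives $a_{\mathrm S}=a_{\mathrm R}+a_{\mathrm L}$.

Consider the first forward solve with a given shift, so that $a_{\mathrm S}\ge a_{\mathrm R}$. If $\alpha<1$, then (4) and (18) give

$$\xi\ge\xi_*(d_{\mathrm R}/\beta)^\alpha .$$

The term $\xi\min\{d_{\mathrm R},\ell\}$ in Theorem 9 then yields the new exponent $\alpha a_{\mathrm R}+a_{\mathrm S}$. If $\alpha=1$, the term $d_{\mathrm R}\ell$ yields the same expression. Together with the adjoint counterpart, these are exactly the updates (7).

In parts 1 and 2 we may regard every solve as setting a new shift. In part 3 the updates are dominated by $J$ shared updates. In each case Lemma 2 gives $a_{\mathrm R}+a_{\mathrm L}\le E$.

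Now let $\alpha=0$ and allow any number of solves per shift. A forward solve replaces $a_{\mathrm R}$ by at most $\max\{a_{\mathrm R},a_{\mathrm S}\}$, and an adjoint solve acts likewise on $a_{\mathrm L}$. Neither exponent can therefore exceed $a_{\mathrm S}$ while the shift is kept. Their sum at most doubles per shift, so it is at most $2^{J+1}=E_{2J}^{\mathrm{pair}}$.

The lower bounds follow from the output bounds of Theorem 9. Attainment is Theorem 3. □

The $K$th roots of $E_K$, $E_K^{\mathrm{pair}}$ and $E_K^{\mathrm{fwd}}$ tend to

$$\frac{1+\sqrt{5+4\alpha}}2,\qquad\sqrt{2+\alpha},\qquad1+\alpha,$$

which gives the table in Section 1. For $\alpha<1$ the first number is strictly the largest.

**Remark 11.** By averaging, for each method and each $\sigma$ there is a fixed matrix $A\in\mathcal U_\sigma$ on which the bounds hold with probability at least $1-n^{-2}$. Theorem 10 is therefore also a worst-case bound in every neighbourhood of the given pencil.

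**Remark 12.** Some assumption on $M$ is needed in Theorem 10. If $M$ has rank one, then $Mx$ has a known direction, and one exact solve returns $x$.

### 4.2 Consequences for tuned preconditioners

Theorem 10 counts solves and does not measure the work within a solve. In the experiments of [6, Section 5.2], tuning keeps the inner iteration counts of two-sided inverse iteration roughly constant, whereas those of TRQI continue to grow. Theorem 9 shows that such growth is unavoidable on the problems (9).

Let the linear systems be solved, separately or simultaneously, by any procedure that accesses $A$ only through products with $A$ and $A^H$. Its preconditioners may be arbitrary functions of $A_0$, $M$ and all vectors computed so far. This includes exact factorizations of $A_0-\theta M$, modified by any of the tuning updates in [6]. It does not include preconditioners that read further entries of $A$.

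**Corollary 13** (Growth of the inner work)**.** *Apply TRQI with the tolerances (6) and such an inner solver to the matrix (9). Let $n\ge16$ and $J\ge1$, and let $\sigma$ be below a threshold depending only on $\beta,\alpha,\xi_*$. With probability at least $1-n^{-2}$, completing $J$ outer iterations takes either more than $n/8-2$ products in total, or at least*

$$c\,(2+\alpha)^J\log(1/\sigma)-2$$

*products with each of $A$ and $A^H$.*

*Proof.* The outer and inner iterations together form a method that requests only products. Stop it if it would exceed $Q=\lfloor n/8\rfloor-2$ requests. Suppose that it completes $J$ outer iterations before then, using $N$ products with $A$. On the event of Theorem 9, that theorem and Theorem 3 give

$$c^{N+2}\sigma\le\delta(u)\le(C\sigma)^{(2+\alpha)^J}.$$

For $\sigma\le C^{-4}$ it follows that

$$(N+2)\log\frac1c\ \ge\ \Big(\frac34(2+\alpha)^J-1\Big)\log\frac1\sigma\ \ge\ \frac14(2+\alpha)^J\log\frac1\sigma .$$

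The same argument with $\epsilon(v)$ bounds the number of products with $A^H$. □

## 5 Conclusions

We have determined the best local convergence exponents that inexact shifted solves can guarantee at a simple eigenvalue of an unstructured complex pencil. The results assume that $M$ is nonsingular and that the number of requests is at most $n/8-2$. Under a fixed tolerance, forward solves alone give linear convergence, shared shifts give the quadratic convergence of inexact TRQI, and staggered shifts give the optimal Fibonacci exponents. Additional storage, randomization and a bounded number of extra matrix-vector products do not improve these exponents.

Staggering gives up the simultaneous solution of the two systems, and we have not compared running times. It remains to find the best constant in the bound on the inner work. The proof of Lemma 5 uses the complex structure, so lower bounds for real or otherwise structured pencils require a further argument.
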